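# On the separation of domino-parity inequalities for the $STSP$ in non-planar graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The domino-parity inequalities are among the most effective cutting planes for the Symmetric Travelling Salesman Problem ($STSP$). Letchford showed that they can be separated in polynomial time at points of the subtour polytope whose support graph is planar. Non-planar support graphs are common in practice, and are handled by heuristics. We ask how far exact separation extends beyond the plane.

We show that a single edge can be too far. It is NP-complete to decide whether a point of the subtour polytope violates a domino-parity inequality, even if its support graph is *near-planar*, that is, planar after the deletion of one edge.

We also show that, in bounded genus, this is the only obstacle. For a minor-closed class of support graphs of bounded Euler genus, separation is polynomial if the class omits some near-planar graph, and NP-complete otherwise. In particular, it is polynomial on the sphere and the projective plane, and NP-complete on every other closed surface. It is also polynomial for support graphs drawn in the plane with a bounded number of crossings.

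## 1 Introduction

In the *Symmetric Travelling Salesman Problem* ($STSP$) one seeks a cheapest Hamiltonian cycle, or *tour*, in the complete graph $K_n=(V,E)$. For $S\subset V$, let $\delta(S)$ be the set of edges with exactly one end in $S$, and for $F\subseteq E$ write $x(F)=\sum_{e\in F}x_e$. The tours are the integer solutions of

$$
\begin{aligned}
x(\delta(v))&=2 &&\text{for all } v\in V, &&(1)\\
x(\delta(S))&\ge 2 &&\text{for all } \emptyset\ne S\subsetneq V, &&(2)\\
x_e&\ge 0 &&\text{for all } e\in E. &&(3)
\end{aligned}
$$

The real solutions form the *subtour polytope* $SEP(n)$. The *support graph* of a point $x$ consists of the edges with $x_e>0$.

The branch and cut method strengthens this relaxation with further valid inequalities. For each class of inequalities it needs a *separation algorithm*, which finds a member violated by the current point. The algorithm is *exact* if it succeeds whenever such a member exists.

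The best-known class consists of the comb inequalities. For planar support graphs, Fleischer and Tardos [9] find a violated comb whenever some comb is maximally violated. Caprara, Fischetti and Letchford [3] find maximally violated mod-2 cuts in any support graph. Letchford [11] introduced the *domino-parity* ($DP$) constraints, which lie between these two classes, and gave an exact $O(n^3)$ algorithm for planar support graphs. Fleischer, Letchford and Lodi [8] separate the subclass of simple $DP$-constraints in general graphs. Facet-inducing $DP$-constraints are studied in [1], [15] and [16].

Boyd, Cockburn and Vella [1] gave the first computational evidence for the strength of the $DP$-constraints. They met non-planar support graphs in nearly half of their test problems, and dealt with them by shrinking node sets until the graph became planar. As they point out, this can destroy a violation. Cook, Espinoza and Goycoolea [4] developed further heuristics for reaching a planar graph. Recently Finet and Drouin-Touchette [7] proved that comb separation is NP-complete in general graphs, and noted that they make no such claim for the $DP$-constraints. We know of no published hardness result for the $DP$-constraints on any class of support graphs.

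The objective of this paper is to determine how much non-planarity an exact algorithm can tolerate. For a class $\mathcal G$ of graphs, *$DP$-separation on $\mathcal G$* is the following problem: given a rational $x\in SEP(n)$ with support graph in $\mathcal G$, decide whether $x$ violates a $DP$-constraint. Call a graph *near-planar* if the deletion of at most one edge makes it planar.

**Theorem 1.1** *$DP$-separation on near-planar graphs is strongly NP-complete.*

Thus, unless $P=NP$, no polynomial-time rule for choosing which sets to shrink can make the method of [1] exact, even when one edge causes all the non-planarity. Our second result is a converse for graphs of bounded genus.

**Theorem 1.2** *Let $\mathcal G$ be a minor-closed class of graphs of bounded Euler genus. If some near-planar graph is not in $\mathcal G$, then $DP$-separation on $\mathcal G$ can be solved in polynomial time. Otherwise it is NP-complete.*

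**Corollary 1.3**

*(a) $DP$-separation on the graphs embeddable in a fixed closed surface is polynomial if the surface is the sphere or the projective plane. It is NP-complete for every other surface.*

*(b) For fixed $h$, $DP$-separation is polynomial when the support graph is given with a drawing in the plane having at most $h$ crossings.*

In the polynomial cases our algorithm returns a most violated $DP$-constraint, and it does not need the degree constraints (1). It can therefore also be applied to shrunk points. The exponent of its running time depends on the class, and we have not tried to make it small. We do not classify the classes of unbounded genus that omit a near-planar graph.

Near-planar graphs are also known to be hard for the crossing number [2], and the structure of graphs excluding one as a minor is studied in [14]. We use neither result.

Section 2 describes the $DP$-constraints, and Section 3 gives the algorithm. Section 4 shows that the degree constraints can be ignored in the hardness proof, which is then given in Section 5. We end this section with some notation.

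For disjoint node sets $A$ and $B$, $E(A:B)$ is the set of edges between them, and $\gamma(A)$ is the set of edges inside $A$. We write $N(A)$ for the set of nodes outside $A$ with a neighbour in $A$. A *cut* is a set $\delta(H)$, possibly empty, and $\oplus$ denotes symmetric difference. A vector satisfying (2) and (3) is called *admissible*.

## 2 The $DP$-constraints

Following [1], we treat the three parts of a domino symmetrically.

**Definition** A *domino* $D=\{A,B,C\}$ is a partition of $V$ into three non-empty *compartments*. Its *semicuts* are $E(A:B)$, $E(A:C)$ and $E(B:C)$, and $\delta(D)$ is their union. The *weight* of $D$ at $x$ is $w(D)=x(\delta(D))-3$.

Since $\delta(D)=E(A:B)\oplus\delta(C)$, each semicut differs from $\delta(D)$ by a cut.

**Definition** A *domino-comb* $\{F;D_1,\dots,D_p\}$ consists of an edge set $F$ and an odd number of dominoes such that
$$F\oplus\delta(D_1)\oplus\dots\oplus\delta(D_p)\quad\text{is a cut.}\tag{4}$$
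Its *weight* at $x$ is $x(F)+\sum_i w(D_i)$. The corresponding *$DP$-constraint* says that the weight is at least 1, that is,
$$\sum_{i=1}^p x(\delta(D_i))+x(F)\ge 3p+1.\tag{5}$$

In (4) we may replace each $\delta(D_i)$ by any one of its semicuts. It is enough to check (4) on a graph containing the support of $x$, because a shore of the cut then determines $F$ on the remaining edges. We therefore work in such a graph rather than in $K_n$.

**Lemma 2.1** *Let $x$ be admissible and let $D=\{A,B,C\}$ be a domino.*

*(a) $w(D)\ge0$ and $w(D)\ge 1-x(E(A:B))$.*

*(b) If $w(D)<1$, then every compartment $S$ has $x(\delta(S))<4$, and both $S$ and $V\setminus S$ are connected in the support graph.*

*(c) If $x$ is integral with all degrees even, then the weight of every domino-comb is a positive odd integer.*

**Proof** We have
$$w(D)=\sum_{S\in D}\big(\tfrac12x(\delta(S))-1\big)=x(\delta(A))+x(\delta(B))-x(E(A:B))-3 .$$
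This gives (a) and the first claim of (b). A disconnected set $S$ has $x(\delta(S))\ge4$, which gives the rest of (b). In (c), the left side of (5) is even by (4). So the weight is odd, and it is non-negative by (a). □

**Definition** Three nodes form a *transversal* of a domino if they lie in different compartments. A domino-comb is *reduced* if no two of its dominoes have a common transversal.

The next lemma is an uncrossing argument. For earlier reductions of this kind see [8] and [15].

**Lemma 2.2** *At an admissible point, every domino-comb can be replaced by a reduced one of no greater weight.*

**Proof** Suppose that $D$ and $D'$ have a common transversal. Let $V_{ij}$ be the intersection of the $i$th compartment of $D$ with the $j$th compartment of $D'$, numbered so that $V_{11},V_{22},V_{33}$ are non-empty. Using $\chi$ for incidence vectors, put
$$\lambda=\chi^{\delta(D)}+\chi^{\delta(D')}-\sum_{i=1}^3\chi^{\delta(V_{ii})}.$$
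An edge between two different sets $V_{ii}$ lies in both $\delta(D)$ and $\delta(D')$. Any other edge leaving some $V_{ii}$ lies in at least one of them. Hence $\lambda\ge0$, and by (2),
$$\lambda x\le x(\delta(D))+x(\delta(D'))-6=w(D)+w(D').$$
Let $Y$ be the set of edges on which $\lambda$ is odd. Then $x(Y)\le\lambda x$, and $Y$ differs from $\delta(D)\oplus\delta(D')$ by a cut. Delete $D$ and $D'$, replace $F$ by $F\oplus Y$, and repeat. □

A reduced domino-comb has at most $n^3$ dominoes, so $DP$-separation belongs to NP.

Fix a root node. The *tooth* of a domino is the union of the two compartments that do not contain the root.

**Lemma 2.3** *For any two dominoes of a reduced domino-comb, either their teeth are disjoint, or one tooth lies in one of the two compartments forming the other tooth.*

**Proof** The $3\times3$ array $(V_{ij})$ has no three non-empty entries in distinct rows and columns. By König's theorem, two lines cover its non-empty entries. No line is entirely empty, so these are one row and one column. Thus $X\cup X'=V$ for some compartments $X$ of $D$ and $X'$ of $D'$. If the root is in both, the teeth are disjoint. If it is only in $X$, say, then the tooth $V\setminus X$ lies in $X'$, which is part of the other tooth. □

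## 3 Separation on a Surface

In this section $x$ is admissible. Its support graph $G$, which is connected, is embedded in a closed surface of Euler genus $g$ so that every face is a disc.

**Definition** For $K\ge3$, a *$K$-tube* consists of

(i) $K$ disjoint, two-sided, non-separating cycles of $G$, such that the first and the last bound an annulus in which all $K$ appear in order, and

(ii) $K$ disjoint paths of $G$ in this annulus, each joining the first cycle to the last.

**Theorem 3.1** *Fix $g$ and $K$. If the embedding has no $K$-tube, then in polynomial time we can find a most violated $DP$-constraint or conclude that none is violated.*

We use two standard facts about surfaces (see [13, Chapter 4] and [5]).

**(S1)** If three disjoint node sets are each connected in $G$, then at most $2g+2$ faces meet all three. Indeed, $t$ such faces give an embedding of $K_{3,t}$, and Euler's formula gives $t\le 2g+2$.

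**(S2)** In a family of disjoint non-contractible cycles, at most $g$ are one-sided, and the others fall into at most $3g$ homotopy classes. A class with at least two members can be ordered so that its first and last members bound an annulus in which all its members appear in order. Every non-contractible cycle in this annulus is homotopic to them.

### 3.1 The Algorithm

A face is *odd* for an edge set $Y$ if its boundary walk uses edges of $Y$ an odd number of times. The number of odd faces is always even.

Fix $g$ cycles which, together with the face boundaries, span the cycle space of $G$ over $GF(2)$. Then $Y$ is a cut if and only if it has no odd face and meets each of these $g$ cycles in an even number of edges.

**Definition** An *item* is an edge $e$ of $G$, with weight $x_e$ and edge set $\{e\}$, or a domino $D$ with $w(D)<1$, with weight $w(D)$ and edge set $\delta(D)$. The *signature* of an item is the vector over $GF(2)$ which records

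- the odd faces of its edge set,
- the parities of its edge set on the $g$ fixed cycles, and
- whether it is a domino.

The signature of a domino does not change if we use a semicut in place of $\delta(D)$. A collection of items forms a domino-comb, after repeated edges are cancelled in pairs, exactly when its signatures sum to $(\emptyset,0,1)$.

The algorithm has an integer parameter $q$.

**Step 1** List all items.

**Step 2** Form a graph whose nodes are all possible signatures with at most $q$ odd faces. For each item, join every two nodes that differ by its signature with an edge whose length is the weight of the item.

**Step 3** Find a shortest path from $(\emptyset,0,0)$ to $(\emptyset,0,1)$. If its length is less than 1, return the corresponding $DP$-constraint.

The cuts of weight at most twice the minimum can be listed in polynomial time [17]. By Lemma 2.1(b) they include the cuts of all compartments needed in Step 1. So the algorithm is polynomial for fixed $q$, and any constraint it returns is violated.

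Step 3 extends Letchford's search for a light odd cycle in the planar dual [11]. The $g$ extra bits are the usual device of homology covers [6].

To prove Theorem 3.1, suppose that some $DP$-constraint is violated. By Lemma 2.2 we may fix a reduced domino-comb of minimum weight. From now on, "item" and "domino" refer to its members, and "bounded" means bounded by a function of $g$ and $K$. It suffices to order the items so that every initial segment has a bounded number of odd faces.

### 3.2 Dominoes with Many Odd Faces

A closed walk which misses a compartment avoids one semicut, and so meets each semicut an even number of times. Hence an odd face of a domino meets all three compartments. By (S1), a domino has at most $2g+2$ odd faces.

Call a domino *complex* if it has more than two odd faces. There may be many complex dominoes, even on the torus.

**Lemma 3.2** *The tooth of a complex domino contains a non-separating cycle of $G$. Each node lies in the teeth of at most $g$ complex dominoes.*

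**Proof** Let $S$ and $V\setminus S$ be non-empty and connected. Let $b(S)\le g$ be the dimension of the subspace spanned by the cycles of $G[S]$ in the $GF(2)$-homology of the surface. Let $f(S)$ be the number of faces with all their nodes in $S$.

Suppose that a subset of $\gamma(S)$ is the boundary of a set of faces. As $V\setminus S$ is connected, the faces meeting $V\setminus S$ are either all in this set or all outside it. So the subset is the boundary of exactly one set of faces lying in $S$. Therefore
$$b(S)=|\gamma(S)|-|S|+1-f(S).$$

Now let $T=A\cup B$ be the tooth of a domino with $r$ odd faces. Put $m=|E(A:B)|$, and let $f'$ count the faces which lie in $T$ and meet both $A$ and $B$. The formula gives
$$b(T)-b(A)-b(B)=m-1-f'.$$
Each of these $f'$ faces uses edges of $E(A:B)$ at least twice and is not odd. Each odd face uses such an edge at least once. Thus $2m\ge 2f'+r$, and so $b(T)>b(A)+b(B)$ whenever $r>2$.

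In particular, a complex tooth contains a cycle which is non-zero in homology, and such a cycle is non-separating. By Lemma 2.3, the complex teeth containing a given node form a chain on which $b$ is positive and strictly increasing. □

### 3.3 Ordering the Items

For $X\subseteq V$, let $I(X)$ consist of the edges of $F$ with an end in $X$ and the dominoes with a compartment contained in $X$. This set grows with $X$, and $I(V)$ is the set of all items.

**Lemma 3.3** *If $G[X]$ has at most $c$ components and $|N(X)|\le c$, then the sum of the signatures in $I(X)$ has at most $2c^3(2g+2)$ odd faces.*

**Proof** Let $E_X$ be the set of edges with an end in $X$. Call a domino *spread* if it has a transversal in $N(X)$. Since the domino-comb is reduced, at most $c^3$ dominoes are spread.

Represent each domino of $I(X)$ by a semicut contained in $E_X$. A domino which is neither in $I(X)$ nor spread has a compartment that avoids $N(X)$ and is not contained in $X$. Being connected, this compartment avoids $X$ as well. So we can represent that domino by a semicut disjoint from $E_X$. Represent the spread dominoes by arbitrary semicuts.

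Take a face which is odd for $I(X)$. It meets $X$. By (S1), at most $c^3(2g+2)$ faces meet $X$ and contain two different nodes of $N(X)$. So suppose that our face contains at most one node of $N(X)$.

Its boundary walk can enter or leave $E_X$ only at that node. The part of the walk in $E_X$ therefore consists of closed walks, and one of these has odd total intersection with the items of $I(X)$. By (4), its total intersection with all the items is even. It must then meet the semicut of some spread domino an odd number of times, and so it meets all three compartments of that domino. By (S1), there are at most $c^3(2g+2)$ such faces. □

**Lemma 3.4** *There is a sequence $\emptyset=X^0\subseteq X^1\subseteq\dots\subseteq X^\ell=V$ such that, for each $j$, the following are bounded: the number of components of $G[X^j]$, the size of $N(X^j)$, and the number of complex dominoes in $I(X^{j+1})\setminus I(X^j)$.*

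**Proof** In each inclusion-minimal complex tooth, *mark* one non-separating cycle. The marked cycles are disjoint by Lemma 2.3, so (S2) applies. We first construct a sequence in which each $X^{j+1}\setminus X^j$ contains a bounded number of marked cycles.

Consider one homotopy class of two-sided marked cycles. Divide it, in order, into blocks of $K+1$ cycles, leaving at most $K$ over. The first $K$ cycles of block $i$ span an annulus, which we call *window $i$*. The last cycle of the block is its *spare*.

There is no $K$-tube. By Menger's theorem, window $i$ therefore contains a set $Z_i$ of fewer than $K$ nodes which meets every path crossing the window. For $i\ge2$, let $X_i$ be the node set of the component of $G-(Z_1\cup Z_i)$ containing the spare of block 1.

No path in $X_i$ crosses window 1 or window $i$. So $X_i$ lies in the annulus that begins with window 1 and ends with window $i$. In particular it avoids $Z_{i+1}$, and hence $X_i\subseteq X_{i+1}$.

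Since faces are discs, the part of $G$ in an annulus bounded by two cycles is connected. Thus $X_i$ contains all the marked cycles strictly between windows 1 and $i$. It follows that $X_2$, and each set $X_{i+1}\setminus X_i$, contains at most $3K+1$ marked cycles. Also, at most $3K+1$ cycles of the class are not contained in the last $X_i$. A class with fewer than two blocks has at most $2K+1$ cycles, and we ignore it.

Treat the classes one after another, adding the sets $X_2,X_3,\dots$ of each class in turn to the current set. Finish with $V$. Every set before the last has at most $3g$ components and at most $6gK$ neighbours. The last difference contains at most $g+3g(3K+1)$ marked cycles.

Now let $X\subseteq X'$ be consecutive sets, and let a complex domino in $I(X')\setminus I(X)$ have tooth $T$. By Lemma 3.2, only a bounded number of complex teeth meet $N(X)\cup N(X')$. Assume that $T$ does not. Since $T$ is connected, it is either contained in or disjoint from each of $X$ and $X'$.

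It is disjoint from $X$, since the domino is not in $I(X)$. If it were disjoint from $X'$, the third compartment would contain both $X'$ and the non-empty set $N(X')$, and the domino would not be in $I(X')$. Hence $T\subseteq X'\setminus X$. Finally, $T$ contains a marked cycle, and each marked cycle lies in at most $g$ complex teeth. □

**Proof of Theorem 3.1** List the groups $I(X^{j+1})\setminus I(X^j)$ in order. By Lemmas 3.3 and 3.4, the number of odd faces is bounded at the start and at the end of each group.

Within a group, list the complex dominoes first. There is a bounded number of them, each with at most $2g+2$ odd faces, so the number of odd faces stays bounded. Next list the items with no odd face.

Every remaining item has two odd faces, and we view it as an edge joining them. The nodes of odd degree in the resulting multigraph are the faces whose parity must still change before the end of the group. Their number is bounded. Decompose the multigraph into cycles and a bounded number of paths, and list the items along these, one cycle or path at a time.

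A completed cycle changes the parity of no face. A completed path, or an unfinished path or cycle, changes the parity of at most two. So every initial segment has a bounded number of odd faces, and we take this bound as $q$. □

### 3.4 Tubes and Near-planar Minors

The following rerouting argument is of a standard kind. We include it for completeness.

**Lemma 3.5** *For every near-planar graph $J$ there is a $K$ such that every embedded graph with a $K$-tube has $J$ as a minor.*

**Proof** The *$K$-globe* is the graph formed on the sphere by $K$ meridians joining the two poles, together with $K-2$ parallels. Choose nodes $s,t$ such that $J-st$ is planar, and draw $J-st$ with $s$ and $t$ at the poles. For large $K$ this drawing can be traced in the $K$-globe. So $J$ is a minor of the $K$-globe with an edge added between its poles. We find this graph as a minor of $G$.

The cycles of the tube are non-separating, so removing the interior of its annulus leaves a connected surface. Faces are discs, so $G$ has a path outside the annulus from the first cycle to the last. This path supplies the added edge.

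Take the part of $G$ in the annulus, and contract the first and last cycles to two poles. This plane graph has $K-2$ disjoint cycles separating the poles, and $K$ internally disjoint paths joining them. Delete and contract edges for as long as this remains true, discarding isolated nodes.

Now every edge lies on exactly one of the cycles and paths, and every node other than a pole lies on one cycle and one path. No path edge joins two nodes of the same cycle, since the cycle could be rerouted through it, freeing an edge. Number the cycles in order.

Suppose that some path does not cross them monotonically. Then some path has consecutive nodes $a,b,a'$ with $b$ on cycle $j$ and $a,a'$ on cycle $j-1$. Choose $j$ minimal. The path $aba'$ and an arc of cycle $j-1$ bound a disc containing no pole. Its interior contains no node, because every cycle separates the poles.

An inner node of the arc would have both its path edges going to cycle $j-2$ (or to the pole, if $j=2$). This is impossible by the choice of $j$. So the arc is a single edge, and rerouting the path along it frees an edge, a contradiction. Thus the graph is the $K$-globe. □

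**Proof of the polynomial cases of Theorem 1.2 and Corollary 1.3** For a graph of bounded Euler genus, an embedding of bounded Euler genus can be found in polynomial time [12]. We may make all its faces discs by cutting out the other faces and capping their boundaries. This does not increase the genus, and separating cycles remain separating.

If $\mathcal G$ omits a near-planar graph, Lemma 3.5 excludes $K$-tubes for some fixed $K$, and Theorem 3.1 applies.

The sphere and the projective plane contain no two-sided non-separating cycle, and hence no tube.

Finally, given a drawing with $h\ge1$ crossings, replace each crossing by a crosscap. A cycle that avoids the crossed edges is separating, so there is no $(2h+1)$-tube. □

## 4 Restoring the Degree Constraints

Shrinking turns a point of $SEP(n)$ into an admissible point, and may lose violated $DP$-constraints [1]. Here we go in the opposite direction, in a way that neither creates nor loses a violation.

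**Proposition 4.1** *Let $x\le 1$ be a rational admissible point with support graph $G$. Let $st$ be an edge such that $G-st$ is planar and $x(\delta(s))=x(\delta(t))=2$. In polynomial time we can construct a point $\hat x\in SEP(\hat n)$, with near-planar support graph, which violates a $DP$-constraint if and only if $x$ does.*

For $N\ge100$, let $Q_N$ be the following graph on $\mathbb Z_N\times\{0,1,2,3\}$, where the second coordinate is the *level*. For $j<3$, join $(i,j)$ to $(i,j+1)$ and $(i+1,j+1)$. For $j\in\{0,3\}$, join $(i,j)$ to $(i+1,j)$. This graph is 4-regular, and has a plane drawing with level 0 as its outer cycle.

**Lemma 4.2** *Every non-empty cut of $Q_N$ has at least 6 edges, unless one shore is a single node. Every cut with at most 8 edges has a shore with at most 12 nodes.*

**Proof** The edges of $Q_N$ split into five cycles: one on level 0, one on level 3, and one between each pair of consecutive levels. Colour the shores black and white. If $k\ge1$ levels contain both colours, then at least $k+1$ of these cycles are cut, so the cut has at least $2k+2$ edges.

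Suppose that the cut has at most 8 edges. Then some level has only one colour, say white. If level $j$ has $b_j$ black nodes, at least $2|b_j-b_{j+1}|$ edges between levels $j$ and $j+1$ are cut. So $b_j\le4$ for all $j$, and there are at most 12 black nodes.

If the cut is non-empty and has fewer than 6 edges, then all $b\ge1$ black nodes lie on one level. The cut then has at least $2b+2$ edges, so $b=1$. □

**Proof of Proposition 4.1** *Construction.* Replace each node $v\ne s,t$, of degree $d$ in $G$, by a copy of $Q_{100d}$, called its *cluster*. The edges of these copies are called *inner* edges. We regard $\{s\}$ and $\{t\}$ as clusters too.

Keep the edge $st$ with its value. Replace every other edge $e$ by a *bundle* of 100 edges, each of value $x_e/100$. In each copy of $Q_{100d}$, attach one bundle edge to each node of level 0, following the cyclic order in a plane drawing of $G-st$. The new graph is planar after the deletion of $st$.

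In each copy, divide the ends of the bundle of $e$ into 50 consecutive pairs. Give the inner edge joining each pair the value $\frac12-x_e/100$. Give all other inner edges the value $\frac12$. This defines $\hat x$, which satisfies (1). Inner edges have values in $[0.49,\,0.5]$, and bundle edges have values at most $0.01$.

We check (2). A cut with no inner edge corresponds to a cut of $G$. A cut with at least 6 inner edges has weight above 2. By Lemma 4.2, any other cut is obtained from a union of clusters by moving one node. It is either the cut around that node, or has weight at least $1.99+4(0.49)$. So $\hat x\in SEP(\hat n)$.

A domino-comb of $G$ lifts to one of the same weight at $\hat x$, as in [1, Proposition 3.1]. For the converse, fix a domino-comb of weight less than 1 at $\hat x$.

*Claim. If one of its dominoes $D=\{A,B,C\}$ splits a cluster, then $D$ has a semicut consisting of a single inner edge or a single bundle edge.*

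Since $\hat x(\delta(D))<4$, the set $\delta(D)$ has at most 8 inner edges. So at most two clusters are split. In each of them, by Lemma 4.2, one compartment contains all but at most 12 nodes. Call the other nodes of that cluster *stray*. The bundle edges at stray nodes have total value at most $0.24$.

If every compartment contained a non-stray node, admissibility of $x$ would give $\hat x(\delta(D))\ge 3-0.24+4(0.49)>4$. So assume that $A$ consists of stray nodes.

Suppose that both $B$ and $C$ contain non-stray nodes. Since $2-0.24+5(0.49)>4$, the set $\delta(D)$ has only 4 inner edges. So there is just one stray node $u$, and $A=\{u\}$. The rest of its cluster lies in one compartment, say $B$. Then $E(A:C)$ contains at most the bundle edge at $u$.

Otherwise we may assume that $A\cup B$ consists of stray nodes. If two clusters are split, then $A$ and $B$ are single nodes in different clusters, and $E(A:B)$ is at most one bundle edge.

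Suppose finally that only one cluster is split. For a subset $S$ of this cluster, (1) gives $\hat x(\delta(S))\ge 2|S|-|\gamma(S)|$, which is half the number of inner edges in $\delta(S)$. Applying this to $A$, $B$ and $A\cup B$ shows that $\hat x(\delta(D))$ is at least half the number of inner edges in $\delta(D)$. So there are at most 7 of these. At least 6 lie in $\delta(A\cup B)$, and hence $|E(A:B)|\le1$.

In each case the semicut is non-empty by Lemma 2.1(a). This proves the claim.

If $\{e\}$ is the semicut given by the claim, then $w(D)\ge1-\hat x_e\ge\frac12$. So at most one domino splits a cluster, and if one does, then $e\notin F$. Put $Y=F\cup\{e\}$ in that case, and $Y=F$ otherwise. As the total weight is less than 1, $Y$ has at most two inner edges.

By (4), the symmetric difference of $Y$ and the sets $\delta(D')$ of the non-splitting dominoes is a cut. This cut has at most two inner edges, so by Lemma 4.2 it has none, and its shores are unions of clusters. Consequently $Y$ has no inner edge, and contains all or none of each bundle.

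If there were a splitting domino, the other 99 edges in the bundle of $e$ would lie in $F$. The weight would then be at least $1-\hat x_e+99\hat x_e\ge1$. So no domino splits a cluster, and our domino-comb is the lift of a violated domino-comb of $G$. □

## 5 Hardness for Near-planar Support Graphs

We construct an admissible point satisfying the hypotheses of Proposition 4.1. Its support graph consists of parallel lanes along a cylinder, together with a return path joining the two ends. Certain dominoes wind around the cylinder, and each of them is associated with a small set of lanes. A violated constraint will have to use many of these dominoes, with pairwise disjoint sets.

### 5.1 The Construction

We reduce from the following problem.

**Two-interval packing.** We are given integers $W\ge8$ and $k$, with $k$ odd and positive, and sets $S_1,\dots,S_m\subseteq\{1,\dots,W-1\}$ of size at most 3. Each $S_j$ is given as the union of two disjoint non-empty intervals $I_j$ and $I'_j$. Are $k$ of the sets pairwise disjoint?

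**Lemma 5.1** *Two-interval packing is NP-complete, with $W$ given in unary.*

**Proof** The stable set problem is NP-complete in graphs of maximum degree 3 [10]. Subdividing every edge twice increases the stability number by the number of edges [18]. So we may assume that no two nodes of degree 3 are adjacent. By adding an isolated node if necessary, we may assume that the target $k$ is odd.

Associate with each node its set of incident edges, padded with private elements to size at least 2. Number all the elements so that, at each node of degree 3, two of the three edges are consecutive. Each set is now a union of two intervals, and stable sets correspond to packings. □

Given an instance, we build a graph $G$ on a cylinder with *lanes* $0,1,\dots,W-1$ in cyclic order. Along the cylinder we place *rings* in the order
$$M_0,\ L_1,\ R_1,\ M_1,\ L_2,\ R_2,\ M_2,\ \dots,\ L_m,\ R_m,\ M_m .$$
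Each ring has at most one node, called a *bead*, on each lane:

- $M_j$ has a bead on every lane;
- $L_j$ has a bead on every lane outside $I'_j$;
- $R_j$ has a bead on every lane outside $I_j$.

Any two beads of a ring on cyclically consecutive lanes are joined by six internally disjoint paths of three edges. These paths are called *links*, and their inner nodes belong to the ring. Every ring is connected, because it misses at most one interval of lanes.

Add nodes $u$ and $v$ at the two ends of the cylinder. *Lane $a$* now denotes a path from $u$ to $v$ through the beads on that lane, in order. Finally add two nodes $s,t$ and the *return path* $v,t,s,u$. The graph $G-st$ is planar, since a lane with no bead in a ring passes through the gap in that ring.

Lane 0 meets every ring. Let $e_j$ be its edge between $L_j$ and $R_j$. Let $y$ be the incidence vector of the links and the return path. For each lane $a$ put
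$$z^a=\chi^{\text{lane }a}+2\sum_{j:\,a\in S_j}\chi^{\{e_j\}},\qquad T^a=y+z^a .$$
If lane $a$ misses $L_j$ or $R_j$, the doubled edge $e_j$ attaches that ring. So $T^a$ is a connected spanning multigraph with even degrees. It is therefore admissible, and Lemma 2.1(c) applies to it.

Now put
$$z=\frac1W\sum_a z^a,\qquad \mu=\sum_{j=1}^m\chi^{\{e_j\}},\qquad \varepsilon=\frac{2}{mW^2},\qquad \eta=\frac{k-1}{3k-2}\,\varepsilon ,$$
and define
$$x^0=y+z,\qquad x=x^0+\eta z-\varepsilon\mu .$$
Thus $x^0$ is the average of the $T^a$, and $x$ is a small perturbation of it. Since $W\ge8$ and $|S_j|\le3$, we have $0<x_e\le1$ on all edges of $G$. Also $x(\delta(s))=x(\delta(t))=2$.

### 5.2 Cuts and Dominoes Containing $e_j$

Let $D^*_j$ be the domino whose compartments are $L_j$, $R_j$ and the rest of the nodes. Lane $a$ has three edges in $\delta(D^*_j)$ if $a\notin S_j$, and two if $a\in S_j$. Counting the doubled edge, we get
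$$\text{the weight of } D^*_j \text{ at } T^a \text{ is } 1 \text{ if } a\in S_j, \text{ and } 0 \text{ otherwise.}\tag{6}$$

Consider any colouring of the nodes in which the beads of each ring share one colour. For rings $P,P'$, let $[P,P']$ be 1 if their beads have different colours, and 0 otherwise. Let $n_a$ be the number of edges of $T^a$, counted with multiplicity, whose ends have different colours. Comparing lane $a$ with lane 0 gives
$$n_a=n_0+\sum_{j:\,a\in I_j}d_j+\sum_{j:\,a\in I'_j}d'_j,\tag{7}$$
where
$$
\begin{aligned}
d_j&=[L_j,R_j]+[L_j,M_j]-[R_j,M_j],\\
d'_j&=[L_j,R_j]+[R_j,M_{j-1}]-[L_j,M_{j-1}].
\end{aligned}
$$
These numbers are non-negative, and both vanish if $[L_j,R_j]=0$.

Suppose that $L_j$ has colour $A$ and $R_j$ has a different colour $B$, and let $C$ denote a third colour. Then

- $d_j=0,1,2$ according as $M_j$ has colour $A,C,B$;
- $d'_j=0,1,2$ according as $M_{j-1}$ has colour $B,C,A$.

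We call lane 0 together with the return path the *main cycle*. The edges of $T^0$ are those of the main cycle and of the links.

**Lemma 5.2**

*(a) A cut containing some $e_j$ has weight at least $2+2/W$ at $x^0$.*

*(b) Let $D$ be a domino of weight at most 1 at every $T^a$. If $e_j\in\delta(D)$, then $D=D^*_j$. If $\delta(D)$ contains no $e_j$, then $D$ has the same weight at every $T^a$.*

**Proof** (a) Colour the nodes by shore. Each $T^a$ meets the cut a positive even number of times, so it is enough to show that these numbers are not all 2. Suppose that they are. Consecutive beads are joined by six links, so the beads of each ring share a colour. By (7), $d_j=d'_j=0$. Then $M_{j-1},L_j,R_j,M_j$ have colours $B,A,B,A$, and $n_0\ge4$, a contradiction.

(b) Colour the nodes by compartment, so that $3\le n_a\le4$ for all $a$. Again the beads of each ring share a colour. The last statement now follows from (7).

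Let $e_j\in\delta(D)$, with $L_j$ coloured $A$ and $R_j$ coloured $B$. By (7),
$$d_j,\ d'_j\le 4-n_0\le 1 .$$
Suppose that $d_j=0$. The colour of $M_{j-1}$ is not $A$, and the next three rings have colours $A,B,A$. So the main cycle has at least four colour changes. This forces $n_0=4$ and $d'_j=0$, so $M_{j-1}$ has colour $B$. The main cycle then uses only $A$ and $B$, and no link has a colour change. Thus the third compartment is empty, which is impossible. By symmetry, $d'_j\ne0$.

Hence $d_j=d'_j=1$ and $n_0=3$. The rings $M_{j-1},L_j,R_j,M_j$ have colours $C,A,B,C$, and $T^0$ has no other colour change. So $D=D^*_j$. □

Call a domino-comb *tight* if it has weight 1 at every $T^a$.

**Lemma 5.3** *The point $x$ is admissible, and every domino-comb of weight less than 1 at $x$ is tight.*

**Proof** Let $x^1=x^0-W\varepsilon\mu$. This vector is non-negative, and it differs from $x^0$ by a total of $2/W$ on the edges $e_j$. By Lemma 5.2(a) it is admissible. Moreover,
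$$x\ \ge\ \Big(1-\frac1W\Big)x^0+\frac1W\,x^1 .$$
So $x$ is admissible.

The weight of a domino-comb is an affine, non-decreasing function of the point, and it is non-negative at $x^1$. If the domino-comb is not tight, Lemma 2.1(c) shows that its weight at $x^0$ is at least $1+2/W$. Its weight at $x$ is then at least $(1-1/W)(1+2/W)\ge1$. □

### 5.3 The Violated Constraints

Let a tight domino-comb have coefficient vector $c$ in (5). Since $cT^a$ is the same for all $a$, so is $cz^a$. Hence $cz=cz^0$, and
$$\text{its weight at } x \text{ is }\quad 1+\eta\, cz^0-\varepsilon\, c\mu .\tag{8}$$
The function $i/(3i+1)$ is strictly increasing and equals $\eta/\varepsilon$ at $i=k-1$. So for integers $i\ge0$,
$$\eta(3i+1)-\varepsilon i<0\quad\text{if and only if}\quad i\ge k.\tag{9}$$

**Proposition 5.4** *The point $x$ violates a $DP$-constraint if and only if $k$ of the sets $S_j$ are pairwise disjoint.*

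**Proof** Suppose that $\{F;D_1,\dots,D_p\}$ has weight less than 1 at $x$. By Lemma 5.3 it is tight. At each $T^a$, the dominoes and the edges of $F$ contribute non-negative integers. So exactly one of them contributes 1 and the others contribute 0. (This is the description of tight tours in [1, Proposition 4.1].)

No $e_j$ lies in $F$, since it would contribute 2 at $T^a$ for $a\in S_j$. Let $P$ be the set of indices $j$ for which $D^*_j$ occurs among the dominoes. By (6), each occurs only once, and the sets $S_j$ with $j\in P$ are pairwise disjoint. By Lemma 5.2(b), $c\mu=|P|$. Then (8) shows that $P\neq\emptyset$.

Choose $j\in P$ and $a\in S_j$. At $T^a$ the contribution 1 comes from $D^*_j$. So $F$ contains no edge of a link or of the return path. By Lemma 5.2(b), each domino not of the form $D^*_i$ has the same weight at $T^0$ as at $T^a$, namely 0. The dominoes $D^*_i$ also have weight 0 at $T^0$. The contribution at $T^0$ must therefore come from an edge of $F$ on lane 0.

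Each $\delta(D^*_i)$ contains three edges of lane 0, so $cz^0\ge3|P|+1$. By (8) and (9), $|P|\ge k$.

Conversely, let $P$ index exactly $k$ pairwise disjoint sets. Let $F$ consist of the last edge of each lane that lies in none of these sets. Label the nodes with 0 and 1 as follows.

- The nodes $u,v,s,t$ have label 0.
- Along each lane, starting from $u$, the label changes exactly at the edges of $F$ and of the semicuts $E(L_j:R_j)$ with $j\in P$.
- Each inner node of a link has the label of its neighbouring bead.

This is consistent at $v$. A lane in one of the chosen sets has $k-1$ changes, any other lane has $k+1$, and both numbers are even.

Take the dominoes $D^*_j$ with $j\in P$. In addition, for each link whose middle edge $bb'$ has differently labelled ends, take the domino $\{\{b\},\{b'\},V\setminus\{b,b'\}\}$. These links come in groups of six, so the total number of dominoes is odd. The set $F$, the semicuts $E(L_j:R_j)$ with $j\in P$, and the semicuts $\{bb'\}$ partition the cut defined by the labels. So we have a domino-comb.

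The dominoes on links have weight 0 at every $T^a$. By (6) and the choice of $F$, the domino-comb is tight. It has $c\mu=k$ and $cz^0=3k+1$. By (8) and (9), its weight at $x$ is less than 1. □

**Proof of Theorem 1.1** Membership in NP follows from Lemma 2.2. Given an instance of two-interval packing, construct $x$ as above. By Lemma 5.3 it satisfies the hypotheses of Proposition 4.1, which yields a point $\hat x\in SEP(\hat n)$ with near-planar support graph. By Proposition 5.4, $\hat x$ violates a $DP$-constraint if and only if the instance has a solution. We may assume $k\le m$, so the coordinates of $\hat x$ have a polynomially bounded common denominator. □

**Proof of the remaining cases of Theorem 1.2 and Corollary 1.3** Theorem 1.1 applies to any class containing all near-planar graphs. A near-planar graph embeds in both the torus and the Klein bottle, since its extra edge can be routed over an ordinary or a twisted handle. It therefore embeds in every closed surface other than the sphere and the projective plane. □

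## References

[1] S. Boyd, S. Cockburn and D. Vella, "On the domino-parity inequalities for the STSP," Technical Report TR-2001-10, University of Ottawa, 2001.

[2] S. Cabello and B. Mohar, "Adding one edge to planar graphs makes crossing number and 1-planarity hard," SIAM Journal on Computing 42, pp. 1803–1829, 2013.

[3] A. Caprara, M. Fischetti and A.N. Letchford, "On the separation of maximally violated mod-k cuts," Mathematical Programming 87, pp. 37–56, 2000.

[4] W. Cook, D.G. Espinoza and M. Goycoolea, "Computing with domino-parity inequalities for the traveling salesman problem (TSP)," INFORMS Journal on Computing 19, pp. 356–365, 2007.

[5] D.B.A. Epstein, "Curves on 2-manifolds and isotopies," Acta Mathematica 115, pp. 83–107, 1966.

[6] J. Erickson and A. Nayyeri, "Minimum cuts and shortest non-separating cycles via homology covers," Proceedings of the 22nd ACM-SIAM Symposium on Discrete Algorithms, 2011.

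[7] Y. Finet and V. Drouin-Touchette, "Separating comb inequalities is NP-hard," arXiv:2610.09065, 2026.

[8] L.K. Fleischer, A.N. Letchford and A. Lodi, "Polynomial-time separation of a superclass of simple comb inequalities," Mathematics of Operations Research 31, pp. 696–713, 2006.

[9] L. Fleischer and É. Tardos, "Separating maximally violated comb inequalities in planar graphs," Mathematics of Operations Research 24, pp. 130–148, 1999.

[10] M.R. Garey, D.S. Johnson and L. Stockmeyer, "Some simplified NP-complete graph problems," Theoretical Computer Science 1, pp. 237–267, 1976.

[11] A.N. Letchford, "Separating a superclass of comb inequalities in planar graphs," Mathematics of Operations Research 25, pp. 443–454, 2000.

[12] B. Mohar, "A linear time algorithm for embedding graphs in an arbitrary surface," SIAM Journal on Discrete Mathematics 12, pp. 6–26, 1999.

[13] B. Mohar and C. Thomassen, Graphs on Surfaces, Johns Hopkins University Press, Baltimore, 2001.

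[14] L. Morelle, E. Protopapas, D.M. Thilikos and S. Wiederrecht, "Excluding pinched spheres," arXiv preprint, 2025.

[15] D. Naddef, "On the domino inequalities for the Symmetric Traveling Salesman Problem," Technical Report, Laboratoire ID-IMAG, 2001.

[16] D. Naddef and E. Wild, "The domino inequalities: facets for the symmetric traveling salesman polytope," Mathematical Programming 98, pp. 223–251, 2003.

[17] H. Nagamochi, K. Nishimura and T. Ibaraki, "Computing all small cuts in an undirected network," SIAM Journal on Discrete Mathematics 10, pp. 469–481, 1997.

[18] S. Poljak, "A note on stable sets and colorings of graphs," Commentationes Mathematicae Universitatis Carolinae 15, pp. 307–309, 1974.
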